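# Minimax rates for function-on-scalar regression with Gaussian errors and bump outliers

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Adversarial contamination; coupling; functional data analysis; minimax rate; oracle property.

*MSC 2020:* Primary 62R10; secondary 62G35, 62C20.

**Abstract:** Outliers in functional responses are often short-lived, and they may occur in every curve. We study function-on-scalar regression with $n$ fully observed curves and a fixed number of bounded, uncontaminated predictors. An adversary may alter a fraction $\eta$ of the curves at each time point, but at most a fixed fraction $\rho<1/2$ of any window of length $v$ in any one curve. Suppose that the errors are Gaussian of smoothness $\alpha$, as for Matérn processes and fractional Brownian motion, and that the coefficients are at least as smooth. We prove that the minimax $L_2$ error is of order $n^{-1/2}+\eta v^\alpha\sqrt{\log(e/\eta)}$ whenever $v^\alpha\sqrt{\log(e/\eta)}\le1$. Methods determined by pointwise marginal laws have worst-case bias of order at least $\eta$. The rate is attained without knowing the covariance, and it cannot be improved when the covariance is known. For small $\eta$, a data-driven version attains the rate up to logarithmic factors. On clean data, that version coincides with least squares with probability tending to one.

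## 1. INTRODUCTION

Recorded curves are often spoiled locally, for example by a brief sensor failure or an artefact on part of a fibre tract. Hubert, Rousseeuw & Segaert (2015) call such defects isolated outliers. We ask how much information they destroy in the function-on-scalar model

$$Y_i(t)=\boldsymbol X_i^T\boldsymbol\beta(t)+\epsilon_i(t),\qquad t\in[0,1],\quad i=1,\dots,n, \tag{1}$$

where $\boldsymbol X_i$ contains $p$ scalar predictors, $\boldsymbol\beta=(\beta_1,\dots,\beta_p)^T$ contains the functional coefficients, and $\epsilon_i$ is a centred error process.

Cai, Xue & Cao (2022) fitted this model by applying the exponential squared loss at each time point and adding a group SCAD penalty. Their simulations include bump outliers, which affect a subinterval of a curve. Their theory assumes that the score is centred, so it does not describe the bias that such outliers can cause. They left open how to tune the method for robustness as well as efficiency. Pointwise losses were also studied by Lima, Cao & Billor (2019), Kalogridis & Van Aelst (2023) and Kalogridis, Nagy & Cavazzutti (2026).

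Sharp contamination bounds are known when a fraction $\eta$ of whole observations is replaced. The bias is then of order $\eta$ for Gaussian means (Chen, Gao & Ren, 2018; Minasyan & Zhivotovskiy, 2023) and $\eta\sqrt{\log(1/\eta)}$ for sub-Gaussian means (Lugosi & Mendelson, 2021). These results give nothing when every curve has a bump.

Cellwise contamination (Alqallaf et al., 2009) is closer to our problem. Liu et al. (2021) characterized it through Hamming couplings and showed that exactly low-rank data should be repaired before estimation. Diakonikolas et al. (2025) obtained optimal errors for linear regression with corrupted coordinates. Their adversaries may spend the budget on entire observations, so the duration of an outlier plays no role. We know of no minimax theory that accounts for it.

In this article, we show that the cost of short outliers is governed by the modulus of continuity of the error process. Suppose that a fraction $\eta$ of the curves is altered at each time, and a fixed fraction below one half of each window of length $v$ is altered in each curve. Under conditions (C1)–(C4) below, which include Gaussian errors of smoothness $\alpha$, the minimax error is of order

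$$n^{-1/2}+b,\qquad b=\eta\,v^{\alpha}\sqrt{\log(e/\eta)}, \tag{2}$$

provided that $b\le\eta$. Consistent estimation is thus possible with a constant fraction of contaminated values, as long as $v\to0$. Pointwise losses cannot achieve this, and no method can once half of a window may be altered.

The main difficulty is the lower bound, which holds for each error law separately and for every $n$. We construct an exact coupling of two Gaussian processes whose means differ by a smooth function but whose paths differ only on short, sparse intervals. It shows that the logarithm in Equation (2) is necessary even for a known Gaussian law, in contrast to whole-observation contamination.

Section 2 gives the contamination model and the estimator. Section 3 contains the minimax bounds and an oracle property. Section 4 treats data-driven tuning, and Section 5 discusses limitations. All proofs are in the Appendix.

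## 2. ESTIMATION METHOD

We observe $(\boldsymbol X_i,Z_i)$, where the measurable function $Z_i$ equals $Y_i$ outside a set $A_i\subset[0,1]$. Write $|A|$ for Lebesgue measure. Fix $\eta\in(0,1]$, $v\in\{1,1/2,1/4,\dots\}$ and, unless stated otherwise, $\rho\in(0,1/2)$. A contamination is *admissible* if

- (A1) $|A_i\cap I|\le\rho v$ for every $i$ and every interval $I$ of length $v$;
- (A2) $\#\{i:t\in A_i\}\le\eta n$ for every $t$.

The sets $A_i$ and the values on them may depend on the whole sample and on extra randomization. For example, $\eta=v$ allows every curve to carry one bump of length of order $v$, if $n$ is large and the bumps are spread evenly.

Fix an integer $q\ge1$. For an interval $W$, let $\hat P_{iW}$ be a polynomial of degree less than $q$ that minimizes

$$\min\big\{x\ge0:\ |\{t\in W:|Z_i(t)-P(t)|\le x\}|\ge|W|/2\big\}$$

over $P$. This is the least median of squares fit of Rousseeuw (1984), used locally as in Davies, Fried & Gather (2004). Partition $[0,1]$ into windows of length $v$, and let $\hat P_i$ be the resulting piecewise polynomial fit to the $i$th curve.

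At each $t$, let $\mathcal S(t)$ index the $k=\lfloor\eta n\rfloor$ largest values of $|Z_i(t)-\hat P_i(t)|$. Define the repaired curves and the estimator by

$$\hat Y_i(t)=\begin{cases}\hat P_i(t),&i\in\mathcal S(t),\\ Z_i(t),&i\notin\mathcal S(t),\end{cases}\qquad \hat{\boldsymbol\beta}(t)=\Big(\sum_i\boldsymbol X_i\boldsymbol X_i^T\Big)^{-1}\sum_i\boldsymbol X_i\hat Y_i(t). \tag{3}$$

The residuals that are trimmed come from a fit within each curve. They are therefore much smaller than regression residuals.

Let $\|\cdot\|$ denote the $L_2$ norm. For variable selection, we apply the group SCAD criterion of Wang, Chen & Li (2007) to the repaired curves:

$$\frac1{2n}\sum_{i=1}^n\|\hat Y_i-\boldsymbol X_i^T\boldsymbol\beta\|^2+\sum_{j=1}^pp_\lambda(\|\beta_j\|). \tag{4}$$

The penalty of Fan & Li (2001) satisfies $p_\lambda(x)=\lambda x$ on $[0,\lambda]$ and is constant for $x\ge3.7\lambda$.

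## 3. MINIMAX AND ASYMPTOTIC PROPERTIES

Let $D_W(f)=\inf_P\sup_{t\in W}|f(t)-P(t)|$, the infimum being over polynomials of degree less than $q$. Let $H^s$ be the Sobolev space of order $s$ on $\mathbb R$. The Cameron–Martin norm of a Gaussian process $\epsilon$ is

$$\|f\|_\epsilon=\sup\{|Tf|:\ T\text{ a continuous linear functional on }C[0,1],\ \operatorname{var}(T\epsilon)\le1\}.$$

We use the following conditions, with constants $M\ge1$ and $0<\alpha<q$.

- (C1) The predictors are nonrandom, $|X_{ij}|\le M$, and the smallest eigenvalue of $n^{-1}\sum_i\boldsymbol X_i\boldsymbol X_i^T$ is at least $1/M$.
- (C2) Each $\beta_j$ belongs to the Hölder class of order $\alpha$ with constant $M$.
- (C3) The errors are i.i.d., centred and continuous, with $\mathbb E\|\epsilon\|^2\le M$. For every interval $W$, $\mathbb E\exp\{D_W(\epsilon)^2/(M|W|^{2\alpha})\}\le2$.
- (C4) The errors are Gaussian, and $\|f\|_\epsilon\le M\|f\|_{H^{\alpha+1/2}}$ for all $f\in C_c^\infty(0,1)$.

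Condition (C3) says that the errors have smoothness at least $\alpha$, and (C4) that they have no more. Both hold for fractional Brownian motion with Hurst index $\alpha$. They also hold for stationary Gaussian processes with spectral density of exact order $(1+|\xi|)^{-2\alpha-1}$, including the Matérn family; see Appendix A.5.

The positive constants $c$ and $C$ depend only on $M,\alpha,q,\rho,p$ and may change between occurrences. We write $\hat{\boldsymbol\beta}^{\rm LS}$ for least squares computed from the unobserved clean curves.

**Theorem 1.** *Under (C1)–(C3), for every admissible contamination,*

$$\mathbb E\Big\|\frac1n\sum_{i=1}^n|\hat Y_i-Y_i|\Big\|^2\le Cb^2 .$$

*Consequently, $\mathbb E\|\hat{\boldsymbol\beta}-\hat{\boldsymbol\beta}^{\rm LS}\|^2\le Cb^2$ and $\mathbb E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|^2\le C(n^{-1}+b^2)$.*

For the converse, fix once and for all a function $\delta\in C_c^\infty(0,1)$ with $\|\delta\|=1$, and consider

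$$\boldsymbol\beta^{(0)}=0,\qquad\boldsymbol\beta^{(1)}=(r\delta,0,\dots,0)^T. \tag{5}$$

Call $r$ *unresolvable* if both parameters satisfy (C2) and admit admissible contaminations under which the two laws of the observed sample are within total variation distance $1/4$. Every estimator then has error at least $r/2$ with probability at least $3/8$ under one of the two laws.

**Theorem 2.** *Fix any design satisfying (C1) and any error law satisfying (C3) and (C4).*

*(i) For all $n,\eta,v$, the value*

$$r=c\Big[n^{-1/2}+\eta\min\big\{1,\ v^\alpha\sqrt{\log(e/\eta)}\big\}\Big]$$

*is unresolvable. Hence, if $v^\alpha\sqrt{\log(e/\eta)}\le1$,*

$$c(n^{-1}+b^2)\le\inf_{\tilde{\boldsymbol\beta}}\ \sup\ \mathbb E\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|^2\le C(n^{-1}+b^2),$$

*where the supremum is over coefficients satisfying (C2) and admissible contaminations.*

*(ii) Suppose that $\eta\le v$ and that each $A_i$ must be empty or a single interval. The value in (i) remains unresolvable with $\log(ev/\eta)$ in place of $\log(e/\eta)$. If also $n\le\eta^{-\kappa}$ for a fixed $\kappa>0$, it remains unresolvable without this replacement, with $c$ depending on $\kappa$.*

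*(iii) If instead $\rho\ge1/2$, then $r=c(n^{-1/2}+\eta)$ is unresolvable for every $v$.*

**Remark 1.** The lower bounds allow the estimator to know the error law and the function $\delta$, so extra smoothness of $\boldsymbol\beta$ cannot improve them. Since $\boldsymbol\beta^{(0)}=0$, they also bound the signal strength needed for variable selection.

**Remark 2.** Consider Brownian errors, one bump per curve and $\eta=v$. Root-$n$ estimation is possible exactly when $v=O\{(n\log n)^{-1/3}\}$. If $v$ is of smaller order, $\hat{\boldsymbol\beta}$ is asymptotically equivalent to clean least squares, although no curve need be clean.

The next result shows that the gain cannot be obtained by a better choice of pointwise loss.

**Proposition 1.** *Assume (C1), (C3), (C4) and $\eta n\ge1$. For $r=c\eta$, the parameters in Equation (5) admit admissible contaminations under which $Z_i(t)$ has the same law, for every $i$ and $t$.*

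The expected value of any criterion that sums a loss over $i$ and $t$ is therefore the same in the two cases. An estimator whose limit is determined by such expectations has worst-case asymptotic bias at least $c\eta/2$. This applies to the exponential squared, Huber and absolute losses, with any tuning constant and any spline basis.

**Corollary 1.** *Let $p$ grow with $n$, with only the first $d$ coefficients nonzero and $d$ fixed. Assume Gaussian errors and (C1)–(C3), with the eigenvalue bound imposed only on the first $d$ predictors. Suppose that*

$$\frac{\lambda}{\sqrt{\log(2p)/n}+b}\to\infty,\qquad\frac{\min_{j\le d}\|\beta_j\|}{\lambda}\to\infty .$$

*Under any sequence of admissible contaminations, the least squares fit of the repaired curves on the first $d$ predictors is a local minimizer of Equation (4) with probability tending to one. It differs from the corresponding fit of the clean curves by $O_p(b)$.*

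## 4. ESTIMATION ALGORITHM AND TUNING PARAMETER SELECTION

### 4.1. Estimation Algorithm

The estimator in Equation (3) uses $\eta$ and $v$, but not $\alpha$, $\rho$ or the covariance. To dispense with $\eta$ and $v$, we work at all scales, borrowing from the median pyramids of Donoho & Yu (2000) and the comparison principle of Lepskii (1991). Fix an integer $0\le J\le n$ and thresholds $\tau_0,\dots,\tau_J$.

*Step 1:* For $0\le j\le J$, compute the piecewise fit $\hat P_i^{(j)}$ on the dyadic windows of length $2^{-j}$.

*Step 2:* Start from $Z_i(t)$. For $j=J,J-1,\dots,0$, project the current value onto $[\hat P_i^{(j)}(t)-\tau_j,\ \hat P_i^{(j)}(t)+\tau_j]$.

*Step 3:* Regress the resulting curves on the predictors by least squares, and call the result $\hat{\boldsymbol\beta}^{\rm ad}$.

### 4.2. The Choice of Thresholds

We estimate the roughness at each scale by a median of $q$th differences. Let $u_n\to\infty$ arbitrarily slowly, and set

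$$\Delta_jf=\sum_{l=0}^q(-1)^l\binom qlf\Big(\frac{(l+1)2^{-j}}{q+2}\Big),\qquad\tau_j=u_n\sqrt{\log(2^jn)}\ \operatorname*{median}_{1\le i\le n}|\Delta_jZ_i|.$$

**Theorem 3.** *Under (C1)–(C4), there is an event determined by the clean sample, with probability tending to one, on which the following statements hold.*

*(i) If there is no contamination, then $\hat{\boldsymbol\beta}^{\rm ad}=\hat{\boldsymbol\beta}^{\rm LS}$.*

*(ii) For all $\eta\le1/\{8(q+1)\}$, all dyadic $v\ge2^{-J}$ and all admissible contaminations,*

$$\|\hat{\boldsymbol\beta}^{\rm ad}-\hat{\boldsymbol\beta}^{\rm LS}\|\le Cu_n\,\eta\,v^\alpha\sqrt{\log(n/v)} .$$

**Remark 3.** When $\eta$ and $v$ decay as powers of $n$, the bound in (ii) is $O(u_nb)$. A single procedure is then fully efficient on clean data and minimax up to an arbitrarily slowly growing factor. For the present contamination model, this gives the combination of robustness and efficiency sought by Cai, Xue & Cao (2022).

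## 5. DISCUSSION

We have determined the minimax cost of short outliers for fully observed curves with Gaussian errors of a given smoothness, in the range $b\le\eta$. Within-curve dependence is usually viewed as a source of efficiency. Here it changes the order of the attainable bias.

Several questions remain. We have not treated leverage points or white measurement noise. For a single bump per curve, a logarithmic gap can remain when $\eta$ is close to $v$ and $n$ exceeds every power of $1/\eta$. We do not know whether the extra factors in Theorem 3 are necessary, and we have not studied numerical performance.

## APPENDIX

### A.1. Proofs of the Upper Bounds

**Lemma 1.** *If $|A_i\cap W|\le\rho|W|$, then $\sup_W|\hat P_{iW}-Y_i|\le CD_W(Y_i)$.*

*Proof.* Let $P$ attain $D=D_W(Y_i)$. Then $|Z_i-P|\le D$ on more than half of $W$, so $|Z_i-\hat P_{iW}|\le D$ on at least half of $W$. After removing $A_i$, we have $|\hat P_{iW}-P|\le2D$ on a set of measure at least $(1/2-\rho)|W|$. This set contains $q$ points separated by $c|W|$. Lagrange interpolation at these points gives $\sup_W|\hat P_{iW}-P|\le CD$. ∎

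*Proof of Theorem 1.* By Taylor's theorem and (C1)–(C3),

$$\mathbb E\exp\{D_W(Y_i)^2/(C|W|^{2\alpha})\}\le2. \tag{6}$$

If $k=0$, then $\hat Y_i=Y_i$, so suppose that $k\ge1$. Fix $t$ in a window $W$. Put $\mathcal S=\mathcal S(t)$, $\mathcal B=\{i:t\in A_i\}$ and $R_i=|Y_i(t)-\hat P_i(t)|$.

By (A2), $\mathcal B\setminus\mathcal S$ has no more elements than $\mathcal S\setminus\mathcal B$. Every residual $|Z_i(t)-\hat P_i(t)|$ in the first set is at most every residual in the second, and in the second set the residual equals $R_i$. Therefore, by Lemma 1,

$$\sum_i|\hat Y_i(t)-Y_i(t)|\le\sum_{\mathcal S}R_i+\sum_{\mathcal B\setminus\mathcal S}R_i+\sum_{\mathcal S\setminus\mathcal B}R_i\le Ck\bar D,$$

where $\bar D$ is the mean of the $k$ largest $D_W(Y_i)$.

Convexity and Equation (6) give $\mathbb E\exp\{\bar D^2/(Cv^{2\alpha})\}\le2n/k$. Hence $\mathbb E\bar D^2\le Cv^{2\alpha}\log(2n/k)$ by Jensen's inequality. Since $x^2\log(2/x)$ increases on $(0,1]$, integrating over $t$ proves the first claim. The others follow from (C1) and $\mathbb E\|\hat{\boldsymbol\beta}^{\rm LS}-\boldsymbol\beta\|^2\le pM^2/n$. ∎

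*Proof of Corollary 1.* The repair does not use the predictors, so Theorem 1 applies with $d$ in place of $p$. This proves the last claim. It also shows that, with probability tending to one, the fitted active coefficients have norms above $3.7\lambda$, where the penalty is locally constant.

For $j>d$, let $\tilde X_{ij}$ be the residuals from regressing predictor $j$ on the active predictors. They are uniformly bounded. At the fit, the gradient of the quadratic term in Equation (4) vanishes for $j\le d$, and for $j>d$ it equals

$$-\frac1n\sum_i\tilde X_{ij}\epsilon_i-\frac1n\sum_i\tilde X_{ij}(\hat Y_i-Y_i).$$

By Gaussian concentration, a union bound and Theorem 1, the largest norm of these gradients is $O_p(\sqrt{\log(2p)/n}+b)=o_p(\lambda)$. The quadratic term is convex and the penalty has slope $\lambda$ at zero, so the fit is a local minimizer. ∎

*Proof of Theorem 3.* By Equation (6) and a union bound, with probability at least $1-4/n$,

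$$D_W(Y_i)\le C|W|^\alpha\sqrt{\log(n/|W|)}\quad\text{for all }i\text{ and all dyadic }W. \tag{7}$$

Take a smooth bump of height one and width $c2^{-j}$, centred at the first node of $\Delta_j$. Its $H^{\alpha+1/2}$ norm is at most $C2^{j\alpha}$, so (C4) gives $\operatorname{var}(\Delta_j\epsilon)\ge c2^{-2j\alpha}$. Also $|\Delta_jY_i|\le2^qD_{[0,2^{-j}]}(Y_i)$. Hence $|\Delta_jY_i|\in[c2^{-j\alpha},C2^{-j\alpha}]$ with probability at least $7/8$.

By Hoeffding's inequality, this holds for at least $3n/4$ curves at every $j\le J$, except with probability $(J+1)e^{-n/32}$. Contamination changes at most $(q+1)\eta n\le n/8$ of the differences at each scale, so their median stays in the same interval.

Work on these events. Call a dyadic window $W$ *heavy for $i$* if $|A_i\cap W|>\rho|W|$. For large $n$, Lemma 1 and Equation (7) show that the interval in Step 2 contains $Y_i(t)$ whenever the corresponding window is not heavy.

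Let $A_i^*$ be the union of the heavy windows. Outside $A_i\cup A_i^*$, Step 2 returns $Y_i(t)$, which proves (i).

Now let $v=2^{-j}$. By (A1), no window of length at least $v$ is heavy. After the projection at level $j$ the error is at most $2\tau_j$, and later projections cannot increase it. It remains to show that $\|\sum_i1_{A_i^*}\|\le C\eta n$.

Let $g\ge0$ have dyadic maximal function $g^*$. For a heavy $W$,

$$\int_Wg\le|W|\inf_Wg^*\le\rho^{-1}\int_{A_i\cap W}g^* .$$

Sum over the maximal heavy windows and over $i$. By (A2) and Doob's inequality, $\int g\sum_i1_{A_i^*}\le2\rho^{-1}\eta n\|g\|$. Duality completes the proof. ∎

### A.2. A Coupling That Makes Only One Move

The hybrid argument of Diakonikolas et al. (2025) chains maximal couplings and may change many coordinates at once. We need an almost sure restriction on the changes.

Our construction routes probability mass along long paths of local moves, and then performs all steps of all paths simultaneously. Each sample point thus moves at most once. The congestion bound is in the spirit of canonical paths (Jerrum & Sinclair, 1989). The choice of starting index is a soft form of the cycle lemma (Dvoretzky & Motzkin, 1947).

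**Lemma 2.** *Let $E$ be a finite-dimensional Euclidean space with norm $|\cdot|$ and standard normal density $\gamma$. Let $G\sim\gamma$ and $S\sim N(0,\sigma^2)$ be independent. For $f_1,\dots,f_K\in E$, put*

$$f=\sum_{j=1}^Kf_j,\qquad F_j=f_1+\dots+f_j-\frac jKf .$$

*Suppose that $0<H\le\sigma/3$, $L\ge2H\max_j|F_j|$ and $|\theta|\le\eta_0H$.*

*(i) If $5K\eta_0e^{4L^2}\le1$, there are jointly distributed $U\overset d=G+Sf$, $U'\overset d=G+(S+\theta)f$ and $N\in\{0,\dots,K\}$ with the following properties. If $N=0$, then $U'=U$. If $N=j\ge1$, then $U'-U$ is a multiple of $f_j$. Moreover, $\mathbb P(N=j)\le\eta_0$ for each $j\ge1$.*

*(ii) Put $\Lambda_h(z)=K^{-1}\sum_j\gamma(z-hF_j)/\gamma(z)$. Suppose instead that $15K\eta_0\le1$ and that $\mathbb P\{|\Lambda_h(G)-1|>1/2\}\le\pi_0\le1$ for all $h\in[H,2H]$. Then the conclusion of (i) holds outside an event of probability at most $3Ke^{L^2/2}\sqrt{\pi_0}$.*

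*Proof.* We may assume that $\theta>0$. We work on $\mathbb R\times E$ and finally apply the map $(s,z)\mapsto z+sf$. Indices are taken modulo $K$, which is consistent because $F_K=0$.

*Step 1: one leg.* Fix $h\in[H,2H]$ and put $a_j=hF_j$, so that $|a_j|\le L$. Given $G$, draw $I$ with probabilities $p_j(G)\propto e^{\langle a_j,G\rangle}$. A *leg* of length $h$ from $s$ consists of the nodes

$$(s+lh/K,\ G_l),\qquad G_l=G+a_{I+l}-a_I,\qquad l=0,\dots,K .$$

It leads from $(s,G)$ to $(s+h,G)$. Its $l$th step changes $z+sf$ by $hf_{I+l}$, so each direction is used exactly once.

The density of $G_l$ at $y$ is $\sum_jp_j(z_j)\gamma(z_j)$, where $z_j=y-a_{j+l}+a_j$. Since $|z_j-y|\le2L$,

$$p_j(z_j)\le e^{4L^2}p_j(y),\qquad\gamma(z_j)\le\gamma(y)e^{\langle a_{j+l}-a_j,y\rangle}.$$

The density is therefore at most

$$e^{4L^2}\gamma(y)\sum_jp_{j+l}(y)=e^{4L^2}\gamma(y). \tag{8}$$

*Step 2: paths on the line.* Let $\varphi$ be the density of $S$, and put $\varphi_\theta=\varphi(\cdot-\theta)$. The measures $\mu_-=(\varphi-\varphi_\theta)_+$ and $\mu_+=(\varphi_\theta-\varphi)_+$ are mirror images about $\theta/2$. Let $\Pi$ be their increasing coupling, with coordinates $x<\theta/2<x'$. Then $\int(x'-x)\,d\Pi=\theta$, and

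$$\mu_-((-\infty,y])=\int_{y-\theta}^y\varphi\qquad\text{for }y\le\theta/2. \tag{9}$$

Because $\varphi(u-\sigma)=\varphi(u)e^{u/\sigma-1/2}$, Equation (9) shows that a proportion at least $e^{-1/2}>1/2$ of $\mu_-$ lies to the left of $\theta/2-\sigma$. By symmetry and monotonicity, $x'-x\ge\sigma\ge3H$ holds $\Pi$-almost everywhere.

Draw $\zeta$ uniformly from $[0,H)$. Cut $[x,x']$ at the points of $\zeta+H\mathbb Z$ that lie in $[x+H,x'-H]$. The first and last pieces have lengths uniform on $[H,2H)$, and the others have length $H$. Divide each piece into $K$ equal steps. Call all nodes other than $x$ and $x'$ *interior*.

Given $(x,x')$, we bound the density of the expected counting measure of the interior nodes.

- The cut points and the nodes of the middle pieces lie in $\zeta+(H/K)\mathbb Z$. They contribute at most $K/H$.
- The $l$th node of the first piece is uniform on $x+[lH/K,2lH/K]$. Since $\sum_{u/2\le l\le u}l^{-1}\le2$ for all $u>0$, these nodes contribute at most $2K/H$.
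- The last piece likewise contributes at most $2K/H$.

All interior nodes lie in $[x+\theta,x'-\theta]$, because $\theta\le H/K$. After integration over $\Pi$, their density at $s$ is thus at most

$$\frac{5K}H\,\Pi\{x\le s-\theta,\ x'\ge s+\theta\}\le5K\eta_0\min\{\varphi(s),\varphi_\theta(s)\}. \tag{10}$$

Indeed, for $s\le\theta/2$, Equation (9) gives $\Pi\{x\le s-\theta\}\le\theta\varphi_\theta(s)$. The other case is symmetric.

*Step 3: simultaneous execution.* Draw $G$ independently of $(x,x',\zeta)$, and lift each piece to a leg as in Step 1. This gives a finite measure on paths from $(x,G)$ to $(x',G)$. Let $\Gamma$ be the associated counting measure of consecutive pairs of nodes, and $O$ that of interior nodes. The marginals of $\Gamma$ are

$$\mu_-\otimes\gamma+O\qquad\text{and}\qquad\mu_+\otimes\gamma+O .$$

By Equations (8) and (10), $O\le\min(\varphi,\varphi_\theta)\otimes\gamma$. Place the nonnegative measure $\min(\varphi,\varphi_\theta)\otimes\gamma-O$ on the diagonal and add it to $\Gamma$. The result is a probability measure with marginals $\varphi\otimes\gamma$ and $\varphi_\theta\otimes\gamma$.

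Set $N=0$ on the diagonal part, and otherwise let $N$ be the direction of the step. A path has at most $(x'-x)/H$ legs, and each leg uses direction $j$ once. Hence $\mathbb P(N=j)\le\theta/H\le\eta_0$, which proves (i).

*Step 4: part (ii).* In Step 1, use instead

$$p_j(z)=\frac{\gamma(z-a_j)}{K\gamma(z)\Lambda_h(z)} .$$

Since $z_j-a_j=y-a_{j+l}$, the subdensity of $G_l$ on the event $\{\Lambda_h(G)\ge1/2\}$ is at most $2\Lambda_h\gamma$.

Call a leg good if $|\Lambda_h(G_l)-1|\le1/2$ for all $l$. On good legs, each $G_l$ has subdensity at most $3\gamma$. As $\|\Lambda_h\|_{L_2(\gamma)}\le e^{L^2/2}$, the Cauchy–Schwarz inequality shows that a leg is bad with probability at most $\pi_0+2Ke^{L^2/2}\sqrt{\pi_0}$.

Replace every path containing a bad leg by one exceptional jump from its start to its end. The total mass of legs is at most $\eta_0\le1$, so these jumps have at most the stated mass. For the remaining paths, $O\le15K\eta_0\min(\varphi,\varphi_\theta)\otimes\gamma$, and Step 3 applies. ∎

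### A.3. Proof of Theorem 2

Without contamination, the Kullback–Leibler divergence between the hypotheses in Equation (5) is at most $nM^2r^2\|\delta\|_\epsilon^2/2$. By Pinsker's inequality, every $r\le cn^{-1/2}$ is unresolvable.

In parts (i) and (ii), we may therefore assume that $b\ge n^{-1/2}$ and treat only the second term. Since $\eta\log(e/\eta)\le1$, this assumption gives

$$\eta n\ge v^{-2\alpha}. \tag{11}$$

**Part (i).** *Step 1: decomposition of the signal.* Choose $\chi\in C_c^\infty(-1,1)$ with $\chi\ge0$ and $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. Put

$$w=\rho v/4,\qquad\ell=\min(1,v\eta^{-1/2}),$$

$$f^{(g)}(t)=\delta(t)\chi(t/\ell-g),\qquad f^{(g)}_j(t)=f^{(g)}(t)\chi(t/w-j).$$

Then $\delta=\sum_gf^{(g)}$. Each $f^{(g)}$ is the sum of $K\le C\eta^{-1/2}$ consecutive pieces $f_j^{(g)}$, each supported in an interval of length $2w$.

Any partial sum $\psi$ of these pieces is $f^{(g)}$ times a smooth step of width $w$. Leibniz's rule gives $\|\psi\|_{L_1}\le C$ and $\|\psi^{(\nu)}\|_{L_1}\le C_\nu w^{1-\nu}$ for integers $\nu\ge1$. Its Fourier transform is therefore bounded by $C\min(1,|\xi|^{-1},w^{1-\nu}|\xi|^{-\nu})$. Take $\nu>\alpha+1$ and integrate. The same calculation applies to $f^{(g)}$ with $\ell$ in place of $w$. We obtain

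$$\|\psi\|_{H^{\alpha+1/2}}\le Cv^{-\alpha},\qquad\|f^{(g)}\|_{H^{\alpha+1/2}}\le C\ell^{-\alpha}. \tag{12}$$

*Step 2: decomposition of the error.* Fix a parity of $g$. Let $E_g$ be the span of the $f_j^{(g)}$, with norm $|\cdot|=C_0\|\cdot\|_{H^{\alpha+1/2}}$. Functions $\psi_g\in E_g$ have disjoint supports, so

$$\Big\|\sum_g\psi_g\Big\|^2_{H^{\alpha+1/2}}\le C\sum_g\|\psi_g\|^2_{H^{\alpha+1/2}} .$$

To see this, use the equivalent Slobodeckij norm, in which at most two summands contribute at any pair of points. By (C4), we can choose $C_0$ so that $\|\sum_g\psi_g\|_\epsilon^2\le\frac12\sum_g|\psi_g|^2$.

By Equation (12), take $\sigma=c\ell^\alpha$ with $\sigma|f^{(g)}|\le1$. Let $U_g=G_g+S_gf^{(g)}$ be independent and distributed as in Lemma 2. The covariance of $U_g$ is at most twice the identity on $E_g$. Hence, for every continuous linear functional $T$,

$$\operatorname{var}\Big(T\sum_gU_g\Big)\le2\sup\Big\{\Big(T\sum_g\psi_g\Big)^2:\sum_g|\psi_g|^2\le1\Big\}\le\operatorname{var}(T\epsilon).$$

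It follows that $\epsilon\overset d=\sum_gU_g+\epsilon'$ for an independent continuous Gaussian process $\epsilon'$.

*Step 3: coupling.* Put $\eta_0=c_1\eta$ and $H=c_2\min\{1,v^\alpha\sqrt{\log(e/\eta)}\}$. Equation (12) gives $\max_j|F_j|\le Cv^{-\alpha}$, so we may take $L=CHv^{-\alpha}$. For small $c_1$ and $c_2$,

$$5K\eta_0\le(\eta/e)^{1/2},\qquad e^{4L^2}\le(e/\eta)^{1/2},\qquad H\le\sigma/3 .$$

The last inequality uses $\sqrt{\log(e/\eta)}\le C\eta^{-\alpha/2}$.

Let $|\theta|\le\eta_0H$ and $\delta_0=\sum_{g\text{ even}}f^{(g)}$. Applying Lemma 2(i) independently for the even $g$ couples the laws of $\epsilon$ and $\epsilon+\theta\delta_0$. Applying it for the odd $g$ couples the laws of $\epsilon+\theta\delta_0$ and $\epsilon+\theta\delta$.

In either coupling, the paths differ on the support of at most one piece for each $g$. An interval of length $v\le\ell$ meets the supports of at most two $f^{(g)}$ of the same parity. Thus (A1) holds almost surely, since $4w=\rho v$.

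*Step 4: the adversaries.* Let $r\le\eta_0H/M$ and $\theta_i=rX_{i1}$. Under either hypothesis, the adversary samples from the conditional law of the relevant coupling given $Y_i$, independently over $i$. The proposed curves have the law of $\epsilon_i+\theta_i\delta_0$ under both hypotheses. If the proposal violates (A2), the adversary leaves the sample unchanged.

There are at most $C/v$ nonzero pieces. Each $t$ lies in the supports of at most two pieces of a given parity, and each curve uses a given piece with probability at most $c_1\eta$. By the Chernoff bound and Equation (11), (A2) fails with probability at most

$$Cv^{-1}(2ec_1)^{\eta n/2}\le Cv^{-1}(2ec_1)^{v^{-2\alpha}/2}\le1/8, \tag{13}$$

provided that $c_1$ is small. Both observed laws are within $1/8$ of a common law, so $r$ is unresolvable. The minimax statement follows together with Theorem 1.

**Part (ii).** Use a single group, with $f=\delta$, $f_j=\delta\chi(\cdot/w-j)$, $1/v\le K\le C/v$ and $\sigma=c$. Lemma 2(i) applies with $\eta_0=c_1\eta$ and $H=c_2\min\{1,v^\alpha\sqrt{\log(ev/\eta)}\}$. Under $\boldsymbol\beta^{(0)}$, the adversary changes at most one interval per curve and produces the clean law under $\boldsymbol\beta^{(1)}$. Equation (13) still holds, which proves the first assertion.

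The second assertion follows from the first if $\eta\le v^2$ or if $v$ is bounded below. Assume therefore that $v^2<\eta\le v$ and that $K$ is large. Then $n\le K^{2\kappa}$. We verify the hypothesis of Lemma 2(ii). This is a version of the known fact that a weak signal at an unknown location is und\-etectable (see, e.g., Arias-Castro, Donoho & Huo, 2005).

Put $\alpha'=\min(\alpha,1/2)$. The derivatives of the smooth steps have bounded overlap. Leibniz's rule thus gives, for $x\in\mathbb R^K$ and integers $\nu\ge1$,

$$\Big\|\sum_jx_jF_j\Big\|_{H^\nu}\le C_\nu\big(\sqrt K+w^{1/2-\nu}\big)|x|_2\le C_\nu w^{1/2-\nu}|x|_2 .$$

Interpolation extends this to $\nu=\max(1,\alpha+1/2)$, so that

$$\Big|\sum_jx_jF_j\Big|\le Cv^{-\alpha}K^{1/2-\alpha'}|x|_2. \tag{14}$$

For a constant $Q\ge2$, choose $L=\alpha'\sqrt{\log K}/(2Q)$ and $H=cLv^\alpha$, with $c$ small enough that $2H\max_j|F_j|\le L$. Then $H\le\sigma/3$ for large $K$. For $h\in[H,2H]$, put $a_j=hF_j$, $t_0=(\alpha'/2)\log K$ and

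$$\bar\Lambda(z)=\frac1K\sum_j\exp\big[\min\{\langle a_j,z\rangle,t_0\}-|a_j|^2/2\big].$$

The Gaussian tail bound gives $\mathbb P\{\bar\Lambda(G)\ne\Lambda_h(G)\}\le K^{1-Q^2/2}$. Exponential tilting gives, for large $K$,

$$1\ge\mathbb E\bar\Lambda(G)\ge1-\max_j\mathbb P\{\langle a_j,G\rangle>t_0-L^2\}\ge3/4 .$$

By Equation (14), $\bar\Lambda$ has Lipschitz constant at most $CLK^{-\alpha'/2}$. By Gaussian concentration, it deviates from its mean by more than $1/4$ with probability at most $2\exp(-cK^{\alpha'}/L^2)$. We may thus take $\pi_0=2K^{1-Q^2/2}$.

The exceptional probability in Lemma 2(ii) is then at most $5K^{2-Q^2/4}$. This is below $1/(8n)$ when $Q$ is large in terms of $\kappa$. The adversary does nothing if an exceptional event occurs or if (A2) fails, and the total probability of this is at most $1/4$. Since $H\ge cv^\alpha\sqrt{\log(e/\eta)}$, with $c$ depending on $\kappa$, the assertion follows.

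**Part (iii).** For $r\le c\eta$, a maximal coupling of the clean curves under the two hypotheses makes each pair differ with probability at most $\eta/8$.

Form a hybrid curve that equals the first member of the pair on $\bigcup_j[jv,jv+v/2)$ and the second member elsewhere. It can be obtained from either member by a change satisfying (A1) with $\rho=1/2$. By Markov's inequality, more than $\eta n$ curves need changing with probability at most $1/8$. We conclude as in Step 4. ∎

### A.4. Proof of Proposition 1

Select $\lfloor\eta n\rfloor$ curves at random. For each of them, let $A_i$ be a uniformly shifted copy of $[0,\rho v]+v\mathbb Z$, restricted to $[0,1]$. These sets are admissible and independent of the data. They satisfy

$$\mathbb P(t\in A_i)=\eta'=\rho\lfloor\eta n\rfloor/n\ge\rho\eta/2 .$$

Since $|\delta(t)|^2\le\|\delta\|_\epsilon^2\operatorname{var}\{\epsilon(t)\}$, the two laws $P_0$ and $P_1$ of $Y_i(t)$ are within total variation distance $Mr\|\delta\|_\epsilon\le\eta'$. The measure $(1-\eta')\max(P_0,P_1)$ thus has mass at most one. As in Chen, Gao & Ren (2018), there are laws $Q_0$ and $Q_1$ with

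$$(1-\eta')P_0+\eta'Q_0=(1-\eta')P_1+\eta'Q_1 .$$

For $t\in A_i$, generate $Z_i(t)$ from the appropriate one of these laws, by applying its quantile function to an independent uniform variable. ∎

### A.5. Verification of the Examples

Let $P_W$ interpolate $\epsilon$ at $q$ equally spaced points of $W$. The interpolation error for $t\mapsto e^{\mathrm it\xi}$ is at most $C\min(1,|\xi||W|)^q$ on $W$. As $q>\alpha$, the spectral representation gives $\operatorname{var}\{\epsilon(t)-P_W(t)\}\le C|W|^{2\alpha}$ for $t\in W$ in both examples.

Write $\epsilon-P_W$ as the telescoping sum of the interpolants on successive dyadic subdivisions of $W$. The supremum of the $j$th difference is bounded by a constant times the largest of $q2^j$ such Gaussian errors. Its sub-Gaussian norm is thus at most $C\sqrt{j+1}\,(2^{-j}|W|)^\alpha$. Summing over $j$ proves (C3).

For (C4), represent $T$ by a signed measure $\mu$ on $[0,1]$. Fourier inversion and the Cauchy–Schwarz inequality give

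$$|Tf|^2\le C\|f\|^2_{H^{\alpha+1/2}}\int|\hat\mu(\xi)|^2(1+|\xi|)^{-2\alpha-1}\,d\xi\le C\|f\|^2_{H^{\alpha+1/2}}\operatorname{var}(T\epsilon).$$

For fractional Brownian motion, first add a point mass at zero so that $\mu$ has total mass zero. This changes neither $Tf$ nor $T\epsilon$. ∎
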